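# A short proof of consistency for restoring band-limited signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pawlak and Rafajłowicz introduced two estimates of a finite-energy band-limited signal. Each is a cardinal series of $2N+1$ terms, computed from $2n+1$ samples taken at spacing $\tau$ in uncorrelated noise. A short proof of their consistency theorem is given. Both estimates are orthogonal projections of interpolants of the data, so Bessel's inequality bounds the variance and the interpolation error controls the bias. For a fixed reconstruction spacing not exceeding the Nyquist spacing, the mean integrated squared error tends to zero whenever $N\to\infty$, $N\tau\to0$ and $n\tau\to\infty$. These conditions are weaker than the original ones. The same bounds give the original polynomial rates under the original smoothness assumptions on the spectrum. The nearly parametric rate for signals with stretched-exponential tails is obtained under an added lower bound on a tuning constant, and an example shows that this bound cannot be dropped.

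**Keywords:** band-limited signals, cardinal series, orthogonal projection, noisy samples, consistency, rate of convergence.

## 1. Introduction and Preliminaries

Let $BL(\Omega)$ be the space of real signals
$$
f(t)=\frac1{2\pi}\int_{-\Omega}^{\Omega}F(\omega)e^{i\omega t}\,d\omega ,\qquad F\in L^2(-\Omega,\Omega),
$$
with the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ of $L^2(\mathbb R)$. Throughout, a signal $f\in BL(\Omega)$ is to be recovered from
$$
y_j=f(j\tau)+z_j,\qquad |j|\le n, \tag{1.1}
$$
where the $z_j$ are uncorrelated, with mean zero and variance $\sigma^2<\infty$. The error of an estimate $f^*$ is $\mathrm{MISE}(f^*)=\mathbf E\|f^*-f\|^2$.

Inserting the $y_j$ directly into the cardinal series does not give a consistent estimate. Pawlak and Rafajłowicz [5] overcame this by sampling on a fine grid and reconstructing on a coarser one. Their main result [5, Theorems 1 and 2] is the consistency of two such estimates, and their rates of convergence come from the same error bounds. The proof uses five lemmas and examines the two estimates separately, one coefficient at a time. Later work has dealt with moving-average and filtering estimates [4], [6], [7], goodness-of-fit tests [1], and random sampling points [8]. For the two estimates of [5], we know of no earlier proof simpler than the original.

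This paper proves the theorem without estimating the bias of any individual coefficient. The tools are classical. The orthogonality of the cardinal functions is due to Hardy [2] (see also [3]). The view of sampling as orthogonal projection is surveyed by Unser [10], and the bias–variance analysis of projection estimates is standard [9]. Smoothing an oversampled cardinal series is also the idea behind the estimates in [6], [7]. The contribution here is to write both estimates of [5] in the form (2.3) below, and to deduce the convergence of the second from the convergence of a step function. No result of [5] is used.

We need only the following consequences of Plancherel's theorem. For $\delta>0$ put
$$
s_{k,\delta}(t)=\operatorname{sinc}\bigl(\pi(t-k\delta)/\delta\bigr),\qquad \operatorname{sinc}x=\frac{\sin x}{x}.
$$
The Fourier transform of $s_{k,\delta}$ is $\delta e^{-ik\delta\omega}$ on $[-\pi/\delta,\pi/\delta]$ and zero elsewhere. These exponentials are an orthogonal basis on that interval. Hence $\{s_{k,\delta}\}_{k\in\mathbb Z}$ is an orthogonal basis of $BL(\pi/\delta)$, with
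$$
\|s_{k,\delta}\|^2=\delta,\qquad \langle u,s_{k,\delta}\rangle=\delta\,u(k\delta)\quad\text{for }u\in BL(\pi/\delta). \tag{1.2}
$$
For $\delta\le\pi/\Omega$, the truncation error of the cardinal series of $f$ is therefore
$$
R(\delta,m):=\Bigl\|f-\sum_{|k|\le m}f(k\delta)s_{k,\delta}\Bigr\|^2
=\delta\sum_{|k|>m}f^2(k\delta)=\|f\|^2-\delta\sum_{|k|\le m}f^2(k\delta). \tag{1.3}
$$
Finally, $f$ is continuously differentiable and $\|f'\|\le\Omega\|f\|$, since $f'$ has transform $i\omega F(\omega)$.

## 2. The Estimators

Fix $0<h\le\pi/\Omega$, and write $s_k=s_{k,h}$ and $A_j=\bigl((j-\frac12)\tau,(j+\frac12)\tau\bigr)$. The estimates of [5] are
$$
\hat f=\sum_{|k|\le N}\hat c_ks_k,\qquad \hat c_k=\frac1h\sum_{|j|\le n}y_j\int_{A_j}s_k(t)\,dt, \tag{2.1}
$$
$$
\tilde f=\sum_{|k|\le N}\tilde c_ks_k,\qquad \tilde c_k=\frac\tau h\sum_{|j|\le n}y_j\,s_k(j\tau), \tag{2.2}
$$
where $N$ and $\tau$ depend on $n$.

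Let $Pu=h^{-1}\sum_{|k|\le N}\langle u,s_k\rangle s_k$ be the orthogonal projection of $L^2(\mathbb R)$ onto the span of $s_{-N},\dots,s_N$. The weight in (2.1) is $\int_{A_j}s_k=\langle\mathbf 1_{A_j},s_k\rangle$. The weight in (2.2) was introduced in [5] as a midpoint approximation of this integral, but it too is exactly an inner product. Indeed, if $\tau\le h$ then $s_k\in BL(\pi/\tau)$, and (1.2) gives $\tau s_k(j\tau)=\langle s_{j,\tau},s_k\rangle$. Thus each estimate has the form
$$
f^*=P\sum_{|j|\le n}y_j\varphi_j,\qquad
\varphi_j=\begin{cases}\mathbf 1_{A_j}&\text{for }\hat f,\\ s_{j,\tau}&\text{for }\tilde f\text{, provided }\tau\le h.\end{cases} \tag{2.3}
$$
In both cases the $\varphi_j$ are orthogonal and $\|\varphi_j\|^2=\tau$.

## 3. Consistency

Split the sum in (2.3) into its signal and noise parts,
$$
g=\sum_{|j|\le n}f(j\tau)\varphi_j,\qquad Z=\sum_{|j|\le n}z_j\varphi_j .
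$$
Then $f^*-f=PZ+P(g-f)+(Pf-f)$. The first term has mean zero, and the other two are nonrandom and mutually orthogonal. Also $\|Pf-f\|^2=R(h,N)$ by (1.2) and (1.3). Since $P$ does not increase norms,
$$
\mathrm{MISE}(f^*)\le \mathbf E\|PZ\|^2+\|g-f\|^2+R(h,N). \tag{3.1}
$$

**A. Variance:** One calculation covers both estimates.

**Lemma 1**: In both cases of (2.3), $\mathbf E\|PZ\|^2\le\sigma^2(2N+1)\tau$.

**Proof.** Bessel's inequality for the $\varphi_j$ gives $\sum_j\langle\varphi_j,s_k\rangle^2\le\tau\|s_k\|^2=\tau h$. As the $z_j$ are uncorrelated,
$$
\mathbf E\|PZ\|^2=\frac1h\sum_{|k|\le N}\mathbf E\langle Z,s_k\rangle^2
=\frac{\sigma^2}h\sum_{|k|\le N}\sum_{|j|\le n}\langle\varphi_j,s_k\rangle^2\le\sigma^2(2N+1)\tau .\qquad\blacksquare
$$

**B. Bias:** Write $\hat g$ and $\tilde g$ for $g$ in the two cases. Thus $\hat g$ is a step function and $\tilde g$ is a truncated cardinal series.

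**Lemma 2**: For every $\tau>0$,
$$
\|\hat g-f\|^2\le\tfrac14\Omega^2\tau^2\|f\|^2+\int_{|t|>n\tau}f^2(t)\,dt . \tag{3.2}
$$
If $\tau\le h$, then
$$
\|\tilde g-f\|^2=R(\tau,n)=\|f\|^2-\|\hat g\|^2 . \tag{3.3}
$$

**Proof.** For $t\in A_j$, the Cauchy–Schwarz inequality gives
$$
(f(t)-f(j\tau))^2\le|t-j\tau|\int_{A_j}(f')^2 .
$$
Integrating over $A_j$ and summing over $|j|\le n$, we see that these cells contribute at most $\frac14\tau^2\|f'\|^2\le\frac14\Omega^2\tau^2\|f\|^2$ to $\|\hat g-f\|^2$. Outside them $\hat g=0$, and (3.2) follows. Identity (3.3) is (1.3) with $\delta=\tau$, because $\|\hat g\|^2=\tau\sum_{|j|\le n}f^2(j\tau)$. $\blacksquare$

**C. MISE:** The main result now follows.

**Theorem 1**: Let $f\in BL(\Omega)$ and let $h\le\pi/\Omega$ be fixed. If
$$
N\to\infty,\qquad N\tau\to0,\qquad n\tau\to\infty \tag{3.4}
$$
as $n\to\infty$, then $\mathrm{MISE}(\hat f)\to0$ and $\mathrm{MISE}(\tilde f)\to0$.

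**Proof.** By (3.4), $\tau\to0$, so (3.1) applies to both estimates for large $n$. Its first term tends to zero by Lemma 1, and its last term is the tail of a convergent series. For the middle term, (3.2) gives $\|\hat g-f\|\to0$. Hence $\|\hat g\|\to\|f\|$, and (3.3) gives $\|\tilde g-f\|\to0$. $\blacksquare$

This contains Theorems 1 and 2 of [5]. Their hypotheses include $N\to\infty$, $N\tau\to0$ and $Nh<n\tau$, which imply (3.4). The argument in [5] also requires $\tau^3nN\to0$, which is not needed here. For instance, $\tau=n^{-1/4}$ and $N=\lfloor n^{1/8}\rfloor$ satisfy (3.4), although $\tau^3nN\to\infty$.

## 4. Rate of Convergence

Suppose that $|f(t)|\le w(|t|)$ for large $|t|$, where $w$ is nonincreasing, and put $W(T)=2\int_T^\infty w^2(t)\,dt$. For large $T$, comparing the tail sum in (1.3) with an integral gives
$$
R(\delta,m)\le W(T)\quad\text{if }m\delta\ge T,\qquad\text{and also}\qquad\int_{|t|>T}f^2\le W(T).
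$$
Take $L=L_n\to\infty$ with $L^2/n\to0$, and constants $a,b>0$, and choose
$$
\tau=aL/n,\qquad N=bL+O(1),\qquad a\ge bh. \tag{4.1}
$$
The $O(1)$ term allows for rounding. Both $N\tau$ and $\tau^2$ are $O(L^2/n)$. Both $n\tau$ and $Nh$ are at least $bhL-C$ for some constant $C\ge0$. So (3.1) and Lemmas 1 and 2 give, for either estimate,
$$
\mathrm{MISE}(f^*)=O\bigl(L^2/n+W(bhL-C)\bigr). \tag{4.2}
$$
It remains to specify $w$ and $L$. We regard $F$ as a function on $\mathbb R$ that vanishes outside $[-\Omega,\Omega]$.

**Assumption 1**: $f\in BL(\Omega)$ and, for some integer $r\ge0$, $F^{(r)}$ has finite total variation $v_r$ on $\mathbb R$. If $r\ge1$, the functions $F,\dots,F^{(r-1)}$ are absolutely continuous on $\mathbb R$.

This covers Assumption 1 of [5] when $r=0$, and Assumption 2 of [5] when $r\ge1$.

**Theorem 2**: Under Assumption 1, let $\tau=an^{-(2r+2)/(2r+3)}$ and $N=bn^{1/(2r+3)}+O(1)$, where $a\ge bh>0$. Then $\mathrm{MISE}(\hat f)$ and $\mathrm{MISE}(\tilde f)$ are both
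$$
O\bigl(n^{-(2r+1)/(2r+3)}\bigr).
$$

**Proof.** Integrating by parts $r+1$ times gives $2\pi(-it)^{r+1}f(t)=\int_{\mathbb R} e^{i\omega t}\,dF^{(r)}(\omega)$. We may therefore take $w(t)=v_rt^{-r-1}/(2\pi)$, so that $W(T)=O(T^{-2r-1})$. Apply (4.2) with $L=n^{1/(2r+3)}$. $\blacksquare$

The case $r=0$, with rate $n^{-1/3}$, gives Theorem 3 of [5]. The cases $r\ge1$ give Theorem 4 of [5].

**Assumption 2**: $f\in BL(\Omega)$ and $|f(t)|\le Me^{-\kappa|t|^\alpha}$ for large $|t|$, where $M,\kappa>0$ and $0<\alpha<1$.

**Theorem 3**: Under Assumption 2, let $\tau=an^{-1}\ln^{1/\alpha}n$ and $N=b\ln^{1/\alpha}n+O(1)$, where $a\ge bh>0$ and
$$
2\kappa(bh)^\alpha\ge1 . \tag{4.3}
$$
Then $\mathrm{MISE}(\hat f)$ and $\mathrm{MISE}(\tilde f)$ are both $O(n^{-1}\ln^{2/\alpha}n)$.

**Proof.** With $w(t)=Me^{-\kappa t^\alpha}$, l'Hôpital's rule gives $W(T)=O(T^{1-\alpha}e^{-2\kappa T^\alpha})$. Take $L=\ln^{1/\alpha}n$. For large $n$ we have $(bhL-C)^\alpha\ge(bh)^\alpha\ln n-C^\alpha$. By (4.3), $W(bhL-C)=O(L^{1-\alpha}/n)$, and (4.2) gives the claim. $\blacksquare$

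Theorem 3 is a corrected form of Theorem 5 of [5]. We read the parameter choice there as (4.1), since without the factor $n^{-1}$ the spacing $\tau$ would not tend to zero. Condition (4.3) is an added hypothesis. The next section shows that the statement is false without it.

## 5. An Example

Fix $\Omega$, $h$, $\kappa$ and $\alpha$ as above. Choose $1<p<1/\alpha$ and $\varepsilon>0$ with $2\varepsilon\sum_{m\ge1}m^{-p}\le\Omega$. We start from the classical infinite product
$$
\psi(t)=\prod_{m\ge1}\operatorname{sinc}^2(\varepsilon m^{-p}t).
$$
Its partial products lie in $BL(\Omega)$. They converge locally uniformly and, being dominated by the first factor, in $L^2$. Hence $\psi\in BL(\Omega)$, $\psi\ge0$ and $\psi(0)=1$. Every factor is at most $1$, and those with $m\le(\varepsilon|t|/e)^{1/p}$ are at most $e^{-2}$. Since $1/p>\alpha$, there is a constant $M_0$ with $\psi(t)\le M_0e^{-\kappa|t|^\alpha}$ for all $t$.

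Now put
$$
f(t)=\sum_{k\ge1}k^{-2}e^{-\kappa(kh)^\alpha}\psi(t-kh).
$$
The series converges uniformly and in $L^2$, so $f\in BL(\Omega)$. Assumption 2 holds because $|t|^\alpha\le|t-kh|^\alpha+(kh)^\alpha$.

Both estimates lie in the range of $P$, whatever the value of $\tau$. For $N=b\ln^{1/\alpha}n+O(1)$ it follows that
$$
\mathrm{MISE}(f^*)\ge R(h,N)\ge hf^2\bigl((N+1)h\bigr)\ge\frac{h\,e^{-2\kappa((N+1)h)^\alpha}}{(N+1)^4}=n^{-2\kappa(bh)^\alpha+o(1)} .
$$
If (4.3) fails, the right side is not $O(n^{-1}\ln^{2/\alpha}n)$.

## 6. Concluding Remarks

Representation (2.3) removes most of the steps in the original proof. In [5] the biases of the $2N+1$ coefficients are bounded separately, using a uniform Lipschitz bound on each of the $2n+1$ cells and estimates for the tails of the sinc functions. This produces the term of order $\tau^3nN$ and the restriction $Nh<n\tau$. The estimate $\tilde f$ then needs a quadrature error bound, an asymptotic variance calculation and, for the rates, a further bound on sums of squared sinc values.

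Here the inequality $\|P(g-f)\|\le\|g-f\|$ treats all coefficients together, and Lemma 1 treats both variances. No quadrature error arises, and the sinc functions enter the proofs of Theorems 1–3 only as an orthogonal basis satisfying (1.2).

The noise is used only through $\mathbf Ez_j=0$ and the inequality $\mathbf E(\sum_j x_jz_j)^2\le\sigma^2\sum_jx_j^2$ for real $x_j$. Theorems 1–3 therefore also hold for correlated zero-mean noise whose covariance matrices have uniformly bounded operator norm, such as stationary noise with a bounded spectral density.
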